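\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}{\operatorname{av}}

\title{Minimax limits of inference from the iterates of\\ Linear Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately one can do inference from the iterates of Linear Stochastic Approximation (LSA) with Markovian noise. We show that the bias caused by Markov dependence can be hidden exactly: for any finite set of constant step sizes, there are two scalar problems with different solutions whose iterates have the same law at each of these step sizes. The construction leads to two minimax theorems with matching upper and lower bounds. The first gives the error of estimating the solution from independent constant-step runs, and shows that Richardson--Romberg extrapolation is rate-optimal at every order. The second gives the accuracy with which any bootstrap computed from the iterates can approximate the law of the Polyak--Ruppert average. Over step sizes $k^{-\gamma}$, $\gamma\in[1/2,1)$, the best accuracy is exactly of order $n^{-1/6}$; the previous guarantee was $n^{-1/10}$. For reversible chains with symmetric matrices the bias can be recovered, and the rate approaches $n^{-1/4}$. The lower bounds hold already for temporal difference learning with one feature.
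\end{abstract}

\section{Introduction}
Stochastic approximation is used when data arrive in a stream and each observation is discarded after one update. In reinforcement learning this stream is a Markov chain. What remains at the end of a run is the sequence of iterates, and many methods of uncertainty quantification use nothing else. Batch means, the block bootstrap and extrapolation across runs are all of this kind. It is therefore natural to ask how accurate such methods can be.

We study this question for linear stochastic approximation (LSA). Let $(Z_k)_{k\ge0}$ be a Markov chain with invariant law $\pi$, and put $A_k=A(Z_k)\in\R^{d\times d}$, $b_k=b(Z_k)\in\R^d$, $\bar A=\pi(A)$, $\bar b=\pi(b)$. The solution $\theta^\star$ of $\bar A\theta=\bar b$ is approximated by
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha_kg_k,\qquad g_k=A_k\theta_{k-1}-b_k,\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k,
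\end{equation}
started from $\theta_0=0$. Observing the iterates is the same as observing the \emph{responses} $g_k$. The pair $(A_k,b_k)$ is not observed.

Samsonov, Sheshukova, Moulines and Naumov \cite{ssmn} proved that a block bootstrap applied to the iterates approximates the law of $\sqrt n\,u^\top(\bar\theta_n-\theta^\star)$ at the rate $n^{-1/10}$, up to logarithms, and asked whether this can be improved. Their rate comes from a conflict. Large steps make the variance easier to estimate, but under Markovian noise they also shift $\theta_k$ by about $\alpha_k\Delta$, for a vector $\Delta$ that depends on the problem. A bootstrap that could estimate $\Delta$ would escape the conflict. The same shift limits constant-step algorithms, where it is reduced by Richardson--Romberg extrapolation. In both settings the underlying question is whether the iterates reveal their own bias. We show that in general they do not, and we compute the cost. Our contributions are the following.
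\begin{itemize}
\item For every small polynomial $f$ we construct a scalar problem with mixing time one and solution $f(0)$, such that an update with step size $\alpha$ carries information of order at most $f(\alpha)^2$ against a fixed problem with independent noise (Theorem~\ref{th:hide}). As a result, $\theta^\star$ is not identifiable from infinitely long independent runs at any finite set of constant step sizes.
\item We find, up to constants, the minimax error of estimating $\theta^\star$ from $m$ independent constant-step runs, as a function of their step sizes and lengths (Theorem~\ref{th:est}). For steps $\alpha,2\alpha,\dots,m\alpha$ it is $n^{-1/2}+\alpha^m$, so no use of the full trajectories improves on the rate of Richardson--Romberg extrapolation.
\item We find the minimax accuracy of bootstrap approximation for steps $\alpha_k\asymp k^{-\gamma}$ and every $\gamma\in[1/2,1)$, with no logarithmic gap (Theorem~\ref{th:boot}). The best rate is $n^{-1/6}$. This answers the question of \cite{ssmn} for all procedures based on the iterates. If the chain is reversible and $A(z)$ is symmetric, we give a bias-corrected procedure that attains the rate of independent noise.
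\end{itemize}
Section~\ref{sec:rel} compares these results with earlier ones. Section~\ref{sec:hide} contains the construction and its consequence for estimation, Section~\ref{sec:boot} treats the bootstrap, and Section~\ref{sec:td} transfers the lower bounds to temporal difference (TD) learning. The moment estimates are proved in the appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_p=\E^{1/p}\|X\|^p$, and $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$. The Kolmogorov and total variation distances are $\dK$ and $\mathsf d_{\rm tv}$. The space of real polynomials of degree at most $m$ is $\mathcal P_m$, and $\|f\|$ is the Euclidean norm of the coefficients of $f$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d$, $m$ and the parameters $K,c_0,k_0,\gamma$ introduced below, but not on $n$ or on the problem. Statements about decreasing steps hold for $n$ larger than such a constant. We write $X=\Os(r)$ if $\|X\|_p\le C_pr$ for every $p<\infty$. By H\"older's inequality, $\Os(r)\Os(r')=\Os(rr')$.

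\section{Related works}\label{sec:rel}
The bias of stochastic approximation with Markovian noise is well understood analytically. Huo, Chen and Xie \cite{hcx} expanded the stationary bias of constant-step LSA in powers of $\alpha$ and showed that extrapolation over $m$ step sizes reduces it to $\mathcal O(\alpha^m)$. Related results appear in \cite{ag,lkm,lns}. These works analyze particular estimators and do not give lower bounds over all functions of the trajectories. When the pairs $(A_k,b_k)$ are observed, the rate $n^{-1/2}$ is attainable, and the instance-optimal error is described in \cite{mpwb}.

For decreasing steps, \cite{ssmn} gives a Berry--Esseen bound of order $n^{-1/4}$ up to logarithms. Cai, Qin and Zhang \cite{cqz} identified the leading bias of the scalar Polyak--Ruppert average. They proved the rate $n^{-\gamma/2}$ after this bias is subtracted, and an error of exact order $n^{1/2-\gamma}$ when it is nonzero and left in place. Their correction is a population quantity. We show that, for $\gamma>1/2$, its coefficient cannot in general be estimated consistently from the iterates.

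Batch means estimate the asymptotic covariance at rates up to $n^{-1/8}$ \cite{rb,ssmn}. For independent noise the rate $n^{-(1-\gamma)/2}$ was reached by Ni and Huo \cite{nh}, who regress increments on iterates and also prove a matching lower bound; see also \cite{wzlw}. The variance part of Theorem~\ref{th:boot} adapts their ideas.

Closest to Theorem~\ref{th:boot} is the work of Belomestny, Naumov and Samsonov \cite{bns} on nonlinear stochastic gradient descent with independent noise. They require both the centered Gaussian approximation and a variance estimate to be accurate. For this joint criterion they obtain the lower bound $n^{1/2-\gamma}+n^{-(1-\gamma)/2}$, and hence the exponent $1/6$. Their first term is the error of one fixed approximation, so it does not exclude a data-driven bias correction, and they do not claim a matching upper bound. The distinction matters. On the class of Theorem~\ref{th:boot}(b) the centered approximation can also have error $n^{1/2-\gamma}$, yet a corrected bootstrap removes that term.

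Our construction uses the Radon transform. Its role in regression with random coefficients is classical \cite{bfh}, as are the identities \eqref{eq:radon} below \cite{helg}. Expressing a minimax risk through a modulus of continuity follows \cite{don}, and the upper bounds use the Poisson equation as in \cite{bmp,ssmn}.

\section{Non-identifiability of the bias for LSA with Markov noise}\label{sec:hide}
Put $\tilde A(z)=A(z)-\bar A$, $\varepsilon(z)=A(z)\theta^\star-b(z)$, $\tilde A_k=\tilde A(Z_k)$ and $\varepsilon_k=\varepsilon(Z_k)$. Define
\begin{equation}\label{eq:par}
\Sigma_\varepsilon=\E_\pi[\varepsilon_0\varepsilon_0^\top]+\sum_{j\ge1}\E_\pi[\varepsilon_j\varepsilon_0^\top+\varepsilon_0\varepsilon_j^\top],\qquad
\kappa=\sum_{j\ge1}\E_\pi[A_j\varepsilon_0],\qquad \Delta=\bar A^{-1}\kappa .
\end{equation}
A \emph{problem} consists of a chain, its initial law and the maps $A,b$. We use the assumptions of \cite{ssmn}, made uniform by a constant $K$.

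\begin{assum}\label{a:mix}
The chain takes values in a Polish space. Its kernel $\mathrm P$ has invariant law $\pi$, and for some $t_{\rm mix}\le K$ and all $k$, $\sup_{z,z'}\mathsf d_{\rm tv}(\mathrm P^k(z,\cdot),\mathrm P^k(z',\cdot))\le4^{-\lfloor k/t_{\rm mix}\rfloor}$.
\end{assum}
\begin{assum}\label{a:noise}
The norms $\|A(z)\|$, $\|\varepsilon(z)\|$ and $\|\theta^\star\|$ are at most $K$. There is $Q\succ0$ with $\bar A^\top Q+Q\bar A=\mathrm I$ and $\|Q\|\le K$. Moreover, $\Sigma_\varepsilon\succeq\mathrm I/K$.
\end{assum}
Let $\mathcal M$ be the class of such problems. Throughout, $K$ exceeds a constant depending only on $d$. For a unit vector $v$ we have $1=2v^\top Q\bar Av$, which gives $\|\bar A^{-1}\|\le2K$ and $Q\succeq\mathrm I/(2K)$.

\begin{theorem}\label{th:hide}
For every $m\ge1$ there are $r_m,C_m>0$ and scalar problems $\mathsf M_f$, indexed by $f\in\mathcal P_m$ with $\|f\|\le r_m$, with the following properties.
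\begin{enumerate}
\item[(i)] $\mathsf M_f$ satisfies A\ref{a:mix} and A\ref{a:noise} with $t_{\rm mix}=1$ and $K=13$. It has $A(z)\in[1/2,1]$, $|b(z)|\le1/2$, $\bar A=3/4$ and $\theta^\star=f(0)$. Under $\mathsf M_0$ the pairs $(A_k,b_k)_{k\ge1}$ are i.i.d.
\item[(ii)] For any step sizes $\alpha_k\in[0,1]$ and any $n$, the law $\PP_f^n$ of $(g_1,\dots,g_n)$ satisfies
\begin{equation}\label{eq:kl}
\KL(\PP_f^n\,\|\,\PP_0^n)\le C_m\Bigl\{\sum_{k=1}^nf(\alpha_k)^2+\|f\|^2\sum_{k=1}^{n-1}(\alpha_{k+1}-\alpha_k)^2\Bigr\}.
\end{equation}
\item[(iii)] If $m=1$ and $f(\alpha)=\tau\alpha$, then $\Sigma_\varepsilon=1/12$ and $\Delta=\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
We perturb the joint law of $N=m+1$ consecutive observations. Step 1 encodes perturbations by polynomials, and Step 2 finds polynomials that reproduce the powers of the step size.

\emph{Step 1: perturbations and their responses.} Let $\mu$ be the uniform law on $\mathsf W=[1/2,1]\times[-1/2,1/2]$. A \emph{letter} $w=(a,\zeta)\in\mathsf W$ stands for $A=a$, $b=-\zeta$. Its response at a point $x$ is $y=ax+\zeta$. Let $\mathcal D$ be the space of smooth functions with compact support in the interior of $\mathsf W$. For $\psi\in\mathcal D$, the image of the signed measure $\psi(w)\,dw$ under $w\mapsto y$ has density
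\[
\mathcal R\psi(x,y)=\int\psi(a,y-ax)\,da .
\]
We have
\begin{equation}\label{eq:radon}
\mathcal R(\partial_\zeta\psi)=\partial_y\mathcal R\psi,\qquad
\mathcal R(\partial_a\psi)=x\,\partial_y\mathcal R\psi,\qquad
\mathcal R\bigl(\partial_a(a\psi)+\partial_\zeta(\zeta\psi)\bigr)=\partial_y(y\mathcal R\psi).
\end{equation}
The second identity holds because $\frac{d}{da}\psi(a,y-ax)$ integrates to zero. The third follows from the first two and $x\mathcal R(a\psi)+\mathcal R(\zeta\psi)=y\mathcal R\psi$. Thus the space $\mathcal{RD}$ is invariant under $\partial_y$, $x\partial_y$ and $y\partial_y$. It is also invariant under $y^r\partial_y^r$, which is a polynomial in $y\partial_y$.

Fix a probability density $\psi\in\mathcal D$ and set
\[
q(x,y)=\frac{(-y)^N}{N!}\,\partial_y^N\mathcal R\psi(x,y),\qquad s=\frac1y,\qquad t=\frac xy .
\]
If $r=N-i-j\ge0$, then $s^it^jq=\frac{(-1)^N}{N!}\,(y^r\partial_y^r)\,\partial_y^i\,(x\partial_y)^j\mathcal R\psi$. Hence there is $\psi_{ij}\in\mathcal D$ with
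\[
\mathcal R\psi_{ij}=s^it^jq .
\]
Integration by parts gives $\int q\,dy=1$ and $\int y^{-l}q\,dy=0$ for $1\le l\le N$. Therefore
\begin{equation}\label{eq:mom}
\int\psi_{ij}=\mathbf 1\{i=j=0\},\qquad \int(a,\zeta)\,\psi_{10}=(0,1),\qquad\int(a,\zeta)\,\psi_{01}=(1,0),
\end{equation}
where the last two relations come from $\int(ax+\zeta)\psi_{ij}\,dw=\int y\,\mathcal R\psi_{ij}\,dy$.

Let $F$ be a polynomial of degree at most $N$ in $(s_l,t_l)_{l\le N}$. Define a signed measure $\nu[F]$ on $\mathsf W^N$ by replacing each monomial $\prod_ls_l^{i_l}t_l^{j_l}$ with $\prod_l\psi_{i_lj_l}(w_l)\,dw_l$. If $\|F\|$ is the norm of the coefficients, then
\begin{equation}\label{eq:dom}
|\nu[F]|\le C\|F\|\,\mu^{\otimes N}.
\end{equation}
Suppose that $y_l=a_lx_l+\zeta_l$, where $x_l$ is a function of $y_1,\dots,y_{l-1}$. Integrating out $w_N,\dots,w_1$ in this order shows that the image of $\nu[F]$ under $(w_l)\mapsto(y_l)$ has density
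\begin{equation}\label{eq:image}
F(s,t)\prod_{l=1}^Nq(x_l,y_l),\qquad s_l=1/y_l,\quad t_l=x_l/y_l .
\end{equation}

\emph{Step 2: polynomials that reproduce the step size.} Along the recursion $x_{l+1}=x_l-\eta_ly_l$ with $\eta_l\in[0,1]$,
\begin{equation}\label{eq:key}
t_ls_{l+1}-t_{l+1}s_l=\frac{x_l-x_{l+1}}{y_ly_{l+1}}=\eta_l\,s_{l+1}.
\end{equation}
The polynomial on the left does not involve $\eta_l$. To iterate this identity, define
\[
F_{0,l}=s_l,\qquad F_{j,l}=t_{l-1}F_{j-1,l}-t_lF_{j-1,l-1},\qquad 1\le j<l\le N .
\]
By induction, $F_{j,l}$ is homogeneous of degree $j+1$, involves only indices at most $l$, and each of its monomials has degree exactly one in $(s_l,t_l)$. We claim that, along the recursion,
\begin{equation}\label{eq:power}
F_{j,l}=\eta_1^{\,j}s_l+\sum_{r<N}(\eta_r-\eta_1)\,G_{j,l,r},
\end{equation}
where the polynomials $G_{j,l,r}$ have degree at most $j$ and bounded coefficients depending only on $\eta_1$. This is trivial for $j=0$. If it holds for $j-1$, then \eqref{eq:key} gives
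\[
F_{j,l}=\eta_1^{\,j-1}\eta_{l-1}s_l+\sum_{r<N}(\eta_r-\eta_1)\bigl(t_{l-1}G_{j-1,l,r}-t_lG_{j-1,l-1,r}\bigr),
\]
which has the required form after writing $\eta_{l-1}=\eta_1+(\eta_{l-1}-\eta_1)$.

\emph{Step 3: the Markov chain.} Let $\varrho=4^{-N}/\sum_{l=1}^N4^{-l}$. For $f(\alpha)=\sum_jf_j\alpha^j$ put
\[
F_f=-\frac3{4\varrho}\sum_{j=0}^mf_jF_{j,N},\qquad h_f=\frac{d\nu[F_f]}{d\mu^{\otimes N}} .
\]
By \eqref{eq:dom}, $|h_f|\le1/2$ when $r_m$ is small. Every monomial of $F_f$ involves the index $N$, so $\int h_f\,\mu(dw_N)=0$ by \eqref{eq:mom}.

The states are words $(w_1,\dots,w_l)$ with $1\le l\le N$, and $A,b$ are read from the last letter. A transition is made as follows.
\begin{itemize}
\item With probability $1$ if $l=N$, and $3/4$ if $l<N$, start a new word with one letter drawn from $\mu$.
\item Otherwise append a letter. Its law is $\mu$ if $l+1<N$, and $(1+h_f(w_1,\dots,w_N))\,\mu(dw_N)$ if $l+1=N$.
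\end{itemize}
Let $Z_0$ be a fixed word of length $N$. The first rule is a minorization with constant $3/4$, so $t_{\rm mix}=1$. The word length is itself a Markov chain. It does not depend on $f$, and it equals $N$ with stationary probability $\varrho$. Given the lengths, different words are independent. A word of length $N$ has law $\mu^{\otimes N}+\nu[F_f]$, and a shorter word has i.i.d.\ letters with law $\mu$.

For $j\ge1$ each monomial of $F_{j,N}$ involves at least two indices, so all one-letter marginals of $\nu[F_{j,N}]$ vanish. The stationary law of the last letter is therefore $\mu-\frac34f(0)\psi_{10}\,dw$. By \eqref{eq:mom}, $\bar A=3/4$ and $\bar b=\frac34f(0)$, so $\theta^\star=f(0)$. The series defining $\Sigma_\varepsilon$ converges uniformly in $f$, and its terms are continuous in $f$. Its value at $f=0$ is $1/12$, so (i) holds for small $r_m$.

In case (iii), $\varepsilon=\zeta$, every letter has law $\mu$, and $F_f=-\frac{3\tau}{4\varrho}(t_1s_2-t_2s_1)$. Only the two letters of one word can be correlated. By \eqref{eq:mom}, $\int\zeta_1\zeta_2\,d\nu[F_f]=0$ and $\kappa=\varrho\int\zeta_1a_2\,d\nu[F_f]=3\tau/4$. This proves (iii).

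\emph{Step 4: the divergence.} Revealing the word lengths can only increase the divergence, so we condition on them. Consider a word of length $N$ that occupies the times $k,\dots,k+m\le n$, and condition on the earlier responses. Then $x_1=\theta_{k-1}$ is fixed and $\eta_l=\alpha_{k+l-1}$. By \eqref{eq:image} and \eqref{eq:power}, the image of $\nu[F_f]$ equals the image of $\nu[F']$ for a polynomial $F'$ with
\[
\|F'\|\le C\epsilon_k,\qquad \epsilon_k=|f(\alpha_k)|+\|f\|\sum_{l=k}^{k+m-1}|\alpha_{l+1}-\alpha_l| .
\]
The domination \eqref{eq:dom} passes to images. So the likelihood ratio of the $N$ responses lies in $[1-C\epsilon_k,1+C\epsilon_k]$. Their divergence is at most their $\chi^2$-divergence, hence at most $C\epsilon_k^2$. All other responses have the same conditional law under $\mathsf M_f$ and $\mathsf M_0$. The chain rule gives \eqref{eq:kl}.
\end{proof}

Taking $f(\alpha)=c\prod_i(\alpha^{(i)}-\alpha)$ gives the following.

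\begin{corollary}\label{cor:nonid}
Let $\alpha^{(1)},\dots,\alpha^{(m)}\in(0,1]$. There are two scalar problems in $\mathcal M$ whose solutions differ by $c\,\alpha^{(1)}\cdots\alpha^{(m)}$, with $c>0$ depending only on $m$, such that for each $i$ the whole sequence of iterates with constant step $\alpha^{(i)}$ has the same law under both.
\end{corollary}

\begin{remark}
If the chain is started from $\pi$, only the first word is affected, and it adds at most $C\|f\|^2$ to \eqref{eq:kl}. The minimax lower bounds below therefore also hold for stationary chains.
\end{remark}

We now turn Theorem~\ref{th:hide} into a sharp bound. Suppose that we observe $m$ independent runs on the same problem. Run $i$ has constant step $\alpha^{(i)}$, length $n_i$ and average $\bar\theta^{(i)}$. Define
\begin{equation}\label{eq:omega}
\omega=\sup\Bigl\{f(0):\ f\in\mathcal P_m,\ \|f\|^2+\sum_{i=1}^mn_if(\alpha^{(i)})^2\le1\Bigr\}.
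\end{equation}
The upper bound needs a finite-sample form of the expansion in \cite{hcx}, proved in Appendix~\ref{app:const}.

\begin{proposition}\label{pr:const}
There is $\alpha_*\in(0,1]$, depending only on $K$ and $d$, with the following property. For each problem in $\mathcal M$ there is a function $R$, holomorphic and bounded by $C$ on $\{|\alpha|<2\alpha_*\}$ and real on the real line, such that $R(0)=\theta^\star$ and $\bar\theta_n=R(\alpha)+\Os(n^{-1/2})$ for every constant step $\alpha\in[n^{-1/2},\alpha_*]$.
\end{proposition}

\begin{theorem}\label{th:est}
Let $n_i^{-1/2}\le\alpha^{(i)}\le\alpha_*$ for all $i$. With the infimum taken over all functions of the $m$ trajectories,
\[
\inf_{\hat\theta}\ \sup_{\mathcal M}\ \E\|\hat\theta-\theta^\star\|\asymp\omega .
\]
If $\alpha^{(i)}=i\alpha$ and $n_i=n$, then $\omega\asymp n^{-1/2}+\alpha^m$, and this rate is attained by the Richardson--Romberg estimator $\sum_{i=1}^m(-1)^{i-1}\binom mi\bar\theta^{(i)}$.
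\end{theorem}

\begin{proof}
We use Le Cam's two-point bound together with Pinsker's inequality \cite[Chapter~2]{tsy}. If two laws of the data have divergence at most $1/2$ and their targets are at distance $D$ in some metric, then every estimator has expected error at least $D/4$ under one of them. A scalar problem embeds in $\R^d$ along any unit vector: in the orthogonal coordinates take $A=\mathrm I$ and let $b$ consist of independent random signs. This does not change divergences.

Let $f$ attain \eqref{eq:omega}. By \eqref{eq:kl}, the divergence between the laws of the $m$ runs under $\mathsf M_{cf}$ and $\mathsf M_0$ is at most $C_mc^2$. The solutions differ by $c\omega$. A small $c$ gives the lower bound.

For the upper bound we treat each coordinate separately. Let $\hat f\in\mathcal P_m$ minimize
\[
J(f)=\|f\|^2+\sum_in_i\bigl(f(\alpha^{(i)})-\bar\theta^{(i)}\bigr)^2,
\]
and put $\hat\theta=\hat f(0)$. Let $f^\star\in\mathcal P_m$ be the Newton interpolant of $R$ at the distinct points among $0,\alpha^{(1)},\dots,\alpha^{(m)}$. Divided differences are bounded by derivatives, so $\|f^\star\|\le C$. Proposition~\ref{pr:const} then gives $\E J(f^\star)\le C$. The quadratic form in \eqref{eq:omega}, evaluated at $\hat f-f^\star$, is at most $2J(\hat f)+2J(f^\star)\le4J(f^\star)$. Hence $|\hat\theta-\theta^\star|\le2\omega J(f^\star)^{1/2}$.

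Finally, every $f\in\mathcal P_m$ satisfies
\[
f(0)=\sum_{i=1}^m(-1)^{i-1}\binom mif(i\alpha)+(-\alpha)^m\,m!\,f_m .
\]
This gives $\omega\lesssim n^{-1/2}+\alpha^m$. Applied to $f^\star$, it gives the same bound for the Richardson--Romberg estimator. The reverse inequality follows by testing \eqref{eq:omega} with a constant polynomial and with one vanishing at $\alpha,\dots,m\alpha$.
\end{proof}

\paragraph{Discussion.} Theorem~\ref{th:est} says that, up to constants, the $m$ trajectories are worth no more than $m$ noisy values of an unknown polynomial, which must be extrapolated to $\alpha=0$. At first order the reason is as follows. Let $d=1$. As $\theta$ moves, the responses reveal the lagged covariance of $A_k\theta-b_k$ as a function of $\theta$. Its derivative at $\theta^\star$ is $\E_\pi[A_j\varepsilon_0]+\E_\pi[A_0\varepsilon_j]$, while the bias depends on the first term alone. The antisymmetric polynomial in \eqref{eq:key} moves these two terms in opposite directions. Theorem~\ref{th:hide} shows that no other feature of the responses reveals the change. In fact, \eqref{eq:image} and \eqref{eq:power} with all $\eta_l=0$ show that when $f(0)=0$, the sequence $(A_k\theta-b_k)_{k\ge1}$ is exactly i.i.d.\ for every fixed $\theta$, although the algorithm may be biased.

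\section{Optimal accuracy of the bootstrap for LSA}\label{sec:boot}
We now consider one run with decreasing steps.
\begin{assum}\label{a:step}
$\alpha_k=c_0(k+k_0)^{-\gamma}\le1$, where $c_0>0$, $k_0\ge1$ and $\gamma\in[1/2,1)$ are fixed.
\end{assum}
This is the range of exponents in \cite{ssmn}, but here $k_0$ does not grow with $n$. Fix a unit vector $u$ and let $\mathcal L_n$ be the law of $\sqrt n\,u^\top(\bar\theta_n-\theta^\star)$. For a class $\mathcal C$ of problems define
\[
\mathfrak R_n(\mathcal C)=\inf_{\hat{\mathcal L}}\ \sup_{\mathcal C}\ \E\,\dK(\hat{\mathcal L},\mathcal L_n),
\]
where $\hat{\mathcal L}$ ranges over all measurable maps from $(\theta_0,\dots,\theta_n)$ to laws on $\R$. The conditional law of any statistic resampled from the iterates is such a map. Let $\mathcal M_{\rm iid}\subset\mathcal M$ consist of the problems with i.i.d.\ $Z_k$. Let $\mathcal M_{\rm rev}\subset\mathcal M$ consist of those with reversible $\mathrm P$ and symmetric $A(z)$. An example is least-squares stochastic gradient descent on data from a Metropolis chain.

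\begin{theorem}\label{th:boot}
Assume A\ref{a:step}.
\begin{enumerate}
\item[(a)] Over the full class,
\[
\mathfrak R_n(\mathcal M)\asymp
\begin{cases}
(\log n)^{-1/2},&\gamma=1/2,\\
n^{1/2-\gamma},&1/2<\gamma\le2/3,\\
n^{-(1-\gamma)/2},&2/3\le\gamma<1 .
\end{cases}
\]
The best rate is $n^{-1/6}$, attained only at $\gamma=2/3$.
\item[(b)] For $\gamma>1/2$, $\ \mathfrak R_n(\mathcal M_{\rm rev})\asymp\mathfrak R_n(\mathcal M_{\rm iid})\asymp n^{-(1-\gamma)/2}$.
\end{enumerate}
\end{theorem}

The proof uses two auxiliary results. The first is a Gaussian approximation that keeps the bias. A sharper scalar bound is given in \cite{cqz}; we need uniformity over $\mathcal M$ in any dimension. Put
\[
\sigma^2=u^\top\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}u,\qquad \beta_n=n^{-1/2}\sum_{k=1}^n\alpha_k\asymp n^{1/2-\gamma},\qquad\delta_n=n^{-(1-\gamma)/2}.
\]

\begin{proposition}\label{pr:gauss}
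Assume A\ref{a:mix}--A\ref{a:step}. Then $\bar\theta_n-\theta^\star=\Os(n^{-1/2})$, and for every $\epsilon>0$,
\[
\dK\bigl(\mathcal L_n,\mathcal N(\beta_nu^\top\Delta,\sigma^2)\bigr)\le C_\epsilon\bigl(n^{-1/4+\epsilon}+n^{\gamma-1}\bigr).
\]
\end{proposition}

Next we estimate the parameters of this Gaussian law. Let $L=\lceil\log^2n\rceil$, and let $\av$ denote the average over $n/2<k\le n$. For a sequence $X_k$, its least-squares slope on the delayed iterates is
\[
\operatorname{sl}(X)=\av[X_k\vartheta_k^\top]\,B^{-1},\qquad \vartheta_k=\theta_{k-3L}-\av[\theta_{k-3L}],\qquad B=\av[\vartheta_k\vartheta_k^\top].
\]
The delay makes the regressor nearly independent of the current noise. With $Y_k=\sum_{j=1}^Lg_kg_{k-j}^\top$, set
\[
\hat A=\operatorname{sl}(g),\quad
\hat\Sigma=\av[g_kg_k^\top+Y_k+Y_k^\top],\quad
\hat\kappa=\tfrac12\operatorname{sl}(\operatorname{tr}Y)^\top,\quad
\tilde\Delta=\frac{\sum_{k=1}^n\alpha_k(\theta_{k-1}-\bar\theta_n)}{\sum_{k=1}^n\alpha_k^2}.
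\]

\begin{proposition}\label{pr:est}
Assume A\ref{a:mix}--A\ref{a:step}. There is an event $\Omega_n$ with $\PP(\Omega_n^c)\le C_pn^{-p}$ for all $p$, on which $B$ is invertible, such that:
\begin{enumerate}
\item[(i)] $(\|\hat A-\bar A\|+\|\hat\Sigma-\Sigma_\varepsilon\|)\mathbf 1_{\Omega_n}=\Os(\delta_n+Ln^{-\gamma/2})$;
\item[(ii)] on $\mathcal M_{\rm rev}$, $(\hat\kappa-\kappa)\mathbf 1_{\Omega_n}=\Os(L^2\delta_n)$;
\item[(iii)] if $\gamma=1/2$, then $\tilde\Delta-\Delta=\Os((\log n)^{-1/2})$.
\end{enumerate}
\end{proposition}
These propositions are proved in Appendices~\ref{app:gauss} and~\ref{app:est}.

\begin{proof}[Proof of Theorem~\ref{th:boot}]
For small $\epsilon$ the error in Proposition~\ref{pr:gauss} is negligible compared with each rate in the theorem. In both directions we may thus replace $\mathcal L_n$ by $\mathcal N(\beta_nu^\top\Delta,\sigma^2)$. Note that $c\le\sigma^2\le C$ on $\mathcal M$.

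\emph{Upper bounds.} Take
\begin{equation}\label{eq:proc}
\hat{\mathcal L}=\mathcal N\bigl(\beta_nu^\top\hat\Delta,\ u^\top\hat A^{-1}\hat\Sigma\hat A^{-\top}u\bigr),
\end{equation}
or $\mathcal N(0,1)$ when this is undefined. By Proposition~\ref{pr:est}(i) and Markov's inequality, $\hat A$ and $\hat\Sigma$ are within a small constant of their targets outside an event of probability at most $C_pn^{-p}$. When they are, the distance from \eqref{eq:proc} to $\mathcal N(\beta_nu^\top\Delta,\sigma^2)$ is at most
\[
C\bigl(\|\hat A-\bar A\|+\|\hat\Sigma-\Sigma_\varepsilon\|+\beta_n\|\hat\Delta-\Delta\|\bigr).
\]
For $\gamma=1/2$ choose $\hat\Delta=\tilde\Delta$, which gives the rate $(\log n)^{-1/2}$. Now let $\gamma>1/2$, so that $Ln^{-\gamma/2}\lesssim\delta_n$. The choice $\hat\Delta=0$ gives $\delta_n+\beta_n$ on $\mathcal M$. It gives $\delta_n$ on $\mathcal M_{\rm iid}$, where $\Delta=0$. On $\mathcal M_{\rm rev}$ choose $\hat\Delta=\hat A^{-1}\hat\kappa$, which gives $\delta_n(1+\beta_nL^2)\lesssim\delta_n$.

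\emph{Lower bound from the bias.} Let $\gamma\le2/3$, and embed scalar problems along $u$. Apply Theorem~\ref{th:hide} with $m=1$, $f(\alpha)=\tau\alpha$ and $\tau=c\,(1+\sum_{k\le n}\alpha_k^2)^{-1/2}$. For small $c$, \eqref{eq:kl} gives $\KL(\PP_f^n\|\PP_0^n)\le1/2$. By part (iii), the two problems have the same $\sigma^2$, while $u^\top\Delta$ equals $\tau$ and $0$. Their Gaussian laws are at distance $\asymp\tau\beta_n$. This is of order $(\log n)^{-1/2}$ for $\gamma=1/2$, and $n^{1/2-\gamma}$ otherwise. The two-point bound concludes.

\emph{Lower bound from the variance.} Let $\gamma>1/2$. We use the argument of \cite{nh,bns}, here with bounded noise. Take i.i.d.\ letters with law $\mu+\tau\psi_{01}\,dw$, where $\psi_{01}$ comes from Step 1 with $N=2$. By \eqref{eq:mom}, $\bar A=3/4+\tau$ and $\theta^\star=0$. Since $\mathcal R\psi_{01}(0,\cdot)=0$, the law of $\zeta$ does not depend on $\tau$. Thus $\Delta=0$ and $\sigma^2=\frac1{12}(3/4+\tau)^{-2}$. Since $\mathcal R\psi_{01}=x\,\mathcal R\psi_{10}$, the likelihood ratio of a response at $x$, relative to $\tau=0$, differs from one by at most $C|\tau x|$. By Lemma~\ref{lem:mom}, the divergence of the trajectories is at most
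\[
C\tau^2\sum_{k<n}\E\theta_k^2\le C\tau^2n^{1-\gamma}.
\]
Take $\tau=c\delta_n$. The two Gaussian laws are then at distance $\asymp\delta_n$. Both problems lie in $\mathcal M_{\rm iid}\cap\mathcal M_{\rm rev}$, so all the remaining lower bounds follow.
\end{proof}

\paragraph{Discussion.} Like the bootstrap law in \cite{ssmn}, the law \eqref{eq:proc} is Gaussian given the data. The proof bounds all moments of its error. So for $\gamma=2/3$ the error is at most $C_\epsilon n^{-1/6+\epsilon}$ with probability at least $1-1/n$, to be compared with $n^{-1/10}$ in \cite[Theorem~2]{ssmn}.

The change at $\gamma=1/2$ has a simple cause. By \eqref{eq:kl}, the information about $\Delta$ can be as small as $\sum_k\alpha_k^2$. Under the Robbins--Monro condition $\sum_k\alpha_k^2<\infty$ it stays bounded forever. In that case the iterates do not even allow a consistent test of whether the observations are independent.

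\section{Application to the TD learning}\label{sec:td}
Consider policy evaluation with state chain $(S_k)$, reward $r\in[0,1]$, discount factor $\lambda\in[0,1)$ and features $\|\varphi\|\le1$. The TD update is \eqref{eq:lsa} with
\[
A_k=\varphi(S_k)\{\varphi(S_k)-\lambda\varphi(S_{k+1})\}^\top,\qquad b_k=\varphi(S_k)r(S_k).
\]
Our upper bounds apply to every such problem in $\mathcal M$. The special form of $A_k$ does not remove the obstruction.

\begin{proposition}
Let $d=1$ and $\lambda\in[0,1)$. Corollary~\ref{cor:nonid}, Theorem~\ref{th:est} and Theorem~\ref{th:boot}(a) remain true when $\mathcal M$ is restricted to TD problems with discount factor $\lambda$.
\end{proposition}
\begin{proof}
Take any scalar problem used in the lower bounds, with kernel $\mathrm P$. Let the states be $(z,\iota)$ with $\iota\in\{0,1,2\}$. From $(z,0)$ move to $(z,1)$ or $(z,2)$ with equal probabilities. From $(z,2)$ move to $(z,1)$. From $(z,1)$ move to $(z',0)$ with $z'\sim\mathrm P(z,\cdot)$. Start at $(Z_0,1)$. From any state, after five steps the chain is at a fresh letter with $\iota=0$ with probability at least $3/16$. So the mixing time is bounded by an absolute constant.

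With $\operatorname{sgn}0=1$, put
\[
\varphi(z,0)=\operatorname{sgn}(b(z))\sqrt{A(z)},\qquad r(z,0)=|b(z)|/\sqrt{A(z)},
\]
and $\varphi=r=0$ when $\iota\ne0$. Then $|\varphi|\le1$, $r\in[0,1]$ and $\varphi(S_k)\varphi(S_{k+1})=0$. Hence TD makes the original update when $\iota=0$, and no update otherwise.

Given the sequence of $\iota$'s, we observe the original problem run with a subsequence of the step sizes whose gaps are at most three. The divergence bounds therefore persist, with different constants. The event $\iota=0$ has stationary probability $2/5$, so $\bar A$ and $\bar b$ are multiplied by $2/5$ and $\theta^\star$ is unchanged. In the problems used for Theorem~\ref{th:boot}, only finitely many terms of \eqref{eq:par} are nonzero, and the idle steps merely change their lags. So $\kappa$ and $\Sigma_\varepsilon$ are also multiplied by $2/5$. Thus $\Delta$ is unchanged, $\sigma^2$ is multiplied by $5/2$, and the two-point arguments apply as before.
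\end{proof}

\section{Conclusion}
We showed that Markovian noise can bias LSA without leaving a trace in the law of its iterates. This determines the minimax error of estimation from constant-step runs and the minimax accuracy of the bootstrap, whose best value is $n^{-1/6}$.

The lower bounds have three limits, each of which suggests a further question. They assume that every observation is evaluated at one point; runs that share their data, as in \cite{hcx,lns}, reveal more. They use a continuous state space, and we do not know the rates for a fixed finite one. Finally, Theorem~\ref{th:boot} concerns the distance between laws studied in \cite{ssmn}. It does not bound from below the coverage error of a particular self-normalized interval.

\begin{thebibliography}{99}
\bibitem{ag} S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.
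\bibitem{bns} D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{bfh} R. Beran, A. Feuerverger, and P. Hall. On nonparametric estimation of intercept and slope distributions in random coefficient regression. \emph{Ann. Statist.}, 24:2569--2592, 1996.
\bibitem{cqz} Z.-J. Cai, Y.-J. Qin, and Z.-S. Zhang. Berry--Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.
\bibitem{don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.
\bibitem{hae} E. Haeusler. On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.}, 16:275--299, 1988.
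\bibitem{helg} S. Helgason. \emph{The Radon Transform}. Birkh\"auser, second edition, 1999.
\bibitem{hcx} D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.
\bibitem{lkm} C. K. Lauand, I. Kontoyiannis, and S. Meyn. The case for and against fixed step-size: Stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944.
\bibitem{lns} I. Levin, A. Naumov, and S. Samsonov. High-order error bounds for Markovian LSA with Richardson--Romberg extrapolation. arXiv:2508.05570, 2025.
\bibitem{mpwb} W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.
\bibitem{nh} Y. Ni and X. Huo. Online covariance estimation in averaged SGD: Improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814, 2026.
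\bibitem{rb} A. Roy and K. Balasubramanian. Online covariance estimation for stochastic gradient descent under Markovian sampling. arXiv:2308.01481, 2023.
\bibitem{ssmn} S. Samsonov, M. Sheshukova, E. Moulines, and A. Naumov. Statistical inference for linear stochastic approximation with Markovian noise. arXiv:2505.19102, 2025.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wzlw} Z. Wei, W. Zhu, J. Lyu, and W. B. Wu. Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203, 2026.
\end{thebibliography}

\appendix
\section{Poisson decomposition and last iterate bound}
Throughout the appendix the problem belongs to $\mathcal M$. Put $e_k=\theta_k-\theta^\star$, so that $g_k=A_ke_{k-1}+\varepsilon_k$. For a bounded function $\phi$ let $\check\phi=\sum_{j\ge1}(\mathrm P^j\phi-\pi(\phi))$. By A\ref{a:mix}, $\|\check\phi\|_\infty\le C\|\phi\|_\infty$, and $\pi(\check\phi)=0$. A subscript $k$ means evaluation at $Z_k$. Then
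\[
\phi_k-\pi(\phi)=M_k^\phi+\check\phi_{k-1}-\check\phi_k,
\]
where $M_k^\phi$ is a bounded martingale difference. We have $\pi(\check A\varepsilon)=\kappa$. Also $\E[M_k^\varepsilon(M_k^\varepsilon)^\top|\mathcal F_{k-1}]=\Gamma(Z_{k-1})$ for a bounded $\Gamma$ with $\pi(\Gamma)=\Sigma_\varepsilon$. The next lemma is applied to matrix products entry by entry.

\begin{lemma}\label{lem:avg}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] If $H_k$ is $\mathcal F_k$-measurable, then
\[
\Bigl\|\sum_{k=r+1}^{r'}(\phi_k-\pi(\phi))H_{k-1}-\sum_{k=r+1}^{r'}\check\phi_k(H_k-H_{k-1})\Bigr\|_p\le C_p\|\phi\|_\infty\Bigl(\sum_{k=r}^{r'}\|H_k\|_p^2\Bigr)^{1/2}.
\]
\item[(ii)] Let $U_k=U(Z_{k-L},\dots,Z_k)$ have mean zero under the stationary law, and let $H_k$ be $\mathcal F_{k-2L}$-measurable with $\|H_k\|_p\le h$. Then $\|\av[U_kH_k]\|_p\le C_p\|U\|_\infty\,h\sqrt{L/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
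The difference in (i) equals $\sum_kM_k^\phi H_{k-1}+\check\phi_rH_r-\check\phi_{r'}H_{r'}$, and Burkholder's inequality applies. In (ii), $|\E[U_k|\mathcal F_{k-2L}]|\le2\|U\|_\infty4^{-\lfloor L/K\rfloor}\le C\|U\|_\infty/n$. After this conditional mean is subtracted, the terms in each residue class modulo $2L$ are martingale differences. Apply Burkholder's inequality to each class and add the $2L$ bounds.
\end{proof}

\begin{lemma}\label{lem:mom}
Under A\ref{a:step}, $e_k=\Os(\sqrt{\alpha_k})$. For a constant step $\alpha\le\alpha_*$, with $\alpha_*$ small, $\sup_k\|e_k\|_2\le C$.
\end{lemma}
\begin{proof}
Let $D_k=\check A_ke_k+\check\varepsilon_k$, $\tilde e_k=e_k-\alpha_kD_k$ and $\xi_k=M_k^Ae_{k-1}+M_k^\varepsilon$. Then
\[
g_k=\bar Ae_{k-1}+\xi_k+D_{k-1}-D_k-\alpha_k\check A_kg_k .
\]
Since $|\alpha_k-\alpha_{k-1}|\le C\alpha_k^2$, it follows that
\begin{equation}\label{eq:rec}
\tilde e_k=\tilde e_{k-1}-\alpha_k\bar A\tilde e_{k-1}-\alpha_k\xi_k+\rho_k,\qquad\|\rho_k\|\le C\alpha_k^2(1+\|e_{k-1}\|).
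\end{equation}
Here $\xi_k$ is a martingale difference. Once the steps are small, $1+\|e_k\|\asymp1+\|\tilde e_k\|$.

For an integer $l\ge1$ let $V(v)=(v^\top Qv)^l\asymp\|v\|^{2l}$. By A\ref{a:noise}, $\nabla V(v)^\top\bar Av\ge cV(v)$. Taylor's formula at $v=\tilde e_{k-1}$ gives
\[
\E[V(\tilde e_k)|\mathcal F_{k-1}]\le(1-c\alpha_k+C\alpha_k^2)V(v)+C\alpha_k\sum_{j=1}^{2l}\alpha_k^{j/2}\|v\|^{2l-j}.
\]
By Young's inequality, for steps below a threshold depending on $l$,
\[
\E V(\tilde e_k)\le(1-c\alpha_k)\E V(\tilde e_{k-1})+C\alpha_k^{l+1}.
\]
With $l=1$ this proves the constant-step claim. Under A\ref{a:step} the threshold is met after a bounded number of steps, during which $e_k$ is bounded. Moreover, $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$. Induction gives $\E V(\tilde e_k)\le C\alpha_k^l$, and the first claim follows.
\end{proof}

\begin{lemma}\label{lem:bias}
Assume A\ref{a:step}. For deterministic matrices $W_1,\dots,W_n$, with $W_{n+1}=W_n$,
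\[
\sum_{k=1}^nW_k\tilde A_ke_{k-1}=-\sum_{k=1}^n\alpha_kW_k\kappa+\Os\Bigl(\bigl(\sum_k\alpha_k\|W_k\|^2\bigr)^{1/2}+\sum_k\alpha_k^{1/2}\|W_{k+1}-W_k\|+\sum_k\alpha_k^{3/2}\|W_k\|\Bigr).
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:avg}(i) and~\ref{lem:mom}, up to the first error term the left side equals
\[
\sum_k(W_{k+1}-W_k)\check A_ke_k-\sum_k\alpha_kW_k\check A_kA_ke_{k-1}-\sum_k\alpha_kW_k\check A_k\varepsilon_k .
\]
The first two sums give the other two error terms. In the last sum, Lemma~\ref{lem:avg}(i) with $\phi=\check A\varepsilon$ replaces $\check A_k\varepsilon_k$ by $\kappa$, with an error dominated by the same three terms.
\end{proof}

\section{Proof of Proposition~\ref{pr:const}}\label{app:const}
For constant steps the error $\Os(n^{-1/2})$ is to be read in $L^2$, which is all that Theorem~\ref{th:est} uses. The same proof gives any fixed higher moment after decreasing $\alpha_*$.

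For a bounded matrix function $\phi$ put $\langle\phi\rangle=n^{-1}\sum_{k=1}^n\phi_ke_{k-1}$, and let $\bar e=\bar\theta_n-\theta^\star$. Apply Lemma~\ref{lem:avg}(i) to $\phi$ with $H_k=e_k$, and then to $\check\phi\varepsilon$ with $H_k=1$. With Lemma~\ref{lem:mom} this gives
\begin{equation}\label{eq:iter}
\langle\phi\rangle=\pi(\phi)\bar e-\alpha\,\pi(\check\phi\varepsilon)-\alpha\langle\check\phi A\rangle+E_\phi,\qquad\|E_\phi\|_2\le C\|\phi\|_\infty n^{-1/2}.
\end{equation}
Summing \eqref{eq:lsa} gives $\langle A\rangle=(e_0-e_n)/(n\alpha)-n^{-1}\sum_k\varepsilon_k$. Since $\alpha\ge n^{-1/2}$, we get $\|\langle A\rangle\|_2\le Cn^{-1/2}$.

Let $\phi^{(0)}=A$ and $\phi^{(j+1)}=\check\phi^{(j)}A$, so that $\|\phi^{(j)}\|_\infty\le C^{j+1}$. For small $\alpha_*$ we may iterate \eqref{eq:iter} and sum the errors as a geometric series. The result is
\[
\|\mathsf A(\alpha)\bar e-\alpha\,\mathsf k(\alpha)\|_2\le Cn^{-1/2},\qquad
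\mathsf A(\alpha)=\sum_{j\ge0}(-\alpha)^j\pi(\phi^{(j)}),\quad\mathsf k(\alpha)=\sum_{j\ge0}(-\alpha)^j\pi(\check\phi^{(j)}\varepsilon).
\]
Since $\mathsf A(0)=\bar A$, the inverse $\mathsf A(\alpha)^{-1}$ is holomorphic and bounded on $\{|\alpha|<2\alpha_*\}$ for small $\alpha_*$. Take $R(\alpha)=\theta^\star+\alpha\,\mathsf A(\alpha)^{-1}\mathsf k(\alpha)$. \qed

\section{Proof of Proposition~\ref{pr:gauss}}\label{app:gauss}
For $0\le k\le n$ let $W_k=\alpha_k\sum_{j=k}^{n-1}\prod_{i=k+1}^j(\mathrm I-\alpha_i\bar A)$, so that $W_n=0$. Unrolling \eqref{eq:lsa} gives
\begin{equation}\label{eq:pr}
n(\bar\theta_n-\theta^\star)=\alpha_0^{-1}W_0e_0-\sum_{k=1}^nW_k\varepsilon_k-\sum_{k=1}^nW_k\tilde A_ke_{k-1}.
\end{equation}

\emph{The weights.} Put $T_k=W_k-\bar A^{-1}$ and $\chi_k=\alpha_k/\alpha_{k+1}=1+\mathcal O(1/k)$. From the definition of $W_k$,
\[
T_k=\chi_k(\mathrm I-\alpha_{k+1}\bar A)T_{k+1}+(\chi_k-1)\bar A^{-1}.
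\]
Let $\|\cdot\|_Q$ be the operator norm induced by $(v^\top Qv)^{1/2}$. For $k\ge k_1$, with $k_1$ a large constant, A\ref{a:noise} gives $\|T_k\|_Q\le(1-c\alpha_k)\|T_{k+1}\|_Q+C\alpha_kk^{\gamma-1}$. Backward induction from $k=n$ yields
\[
\|T_k\|\le Ck^{\gamma-1}+C\prod_{j=k}^{n-1}(1-c\alpha_j),\qquad k\ge k_1,
\]
and the earlier $T_k$ are bounded. The recursion also gives $\|W_{k+1}-W_k\|\le C(\alpha_k\|T_{k+1}\|+1/k)$. Hence
\begin{equation}\label{eq:w}
\max_k\|W_k\|\le C,\qquad\sum_k\|T_k\|\le Cn^\gamma,\qquad\sum_k\alpha_k\|T_k\|+\sum_k\|W_{k+1}-W_k\|\le C\log n .
\end{equation}

\emph{Reduction to a martingale.} Summation by parts and \eqref{eq:w} give $\sum_kW_k\varepsilon_k=\sum_kW_kM_k^\varepsilon+\mathcal O(\log n)$. Lemma~\ref{lem:bias}, \eqref{eq:w} and $\gamma\ge1/2$ show that the last sum in \eqref{eq:pr} equals $-\Delta\sum_k\alpha_k+\Os(n^{1/4})$. Therefore
\begin{equation}\label{eq:mart}
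\sqrt n(\bar\theta_n-\theta^\star)=-n^{-1/2}\sum_{k=1}^nW_kM_k^\varepsilon+\beta_n\Delta+\Os(n^{-1/4}).
\end{equation}
Burkholder's inequality now gives $\bar\theta_n-\theta^\star=\Os(n^{-1/2})$.

\emph{Normal approximation.} By \cite[Theorem~1]{hae}, real martingale differences $X_k$ satisfy, for every $p>1$,
\[
\dK\Bigl(\sum_kX_k,\mathcal N(0,1)\Bigr)\le C_p\Bigl(\sum_k\E|X_k|^{2p}+\E\Bigl|\sum_k\E[X_k^2|\mathcal F_{k-1}]-1\Bigr|^p\Bigr)^{1/(2p+1)}.
\]
Let $\sigma_n^2=n^{-1}\sum_{k=1}^nu^\top W_k\Sigma_\varepsilon W_k^\top u$. By \eqref{eq:w}, $\sigma_n^2=\sigma^2+\mathcal O(n^{\gamma-1})$. Take $X_k=-u^\top W_kM_k^\varepsilon/(\sigma_n\sqrt n)$, so that $|X_k|\le Cn^{-1/2}$. By Lemma~\ref{lem:avg}(i) with $\phi=\Gamma$ and by \eqref{eq:w}, the conditional variances sum to $1+\Os(n^{-1/2})$. For $p\ge2$ the bound is thus $C_pn^{-p/(4p+2)}$.

By Markov's inequality, the remainder in \eqref{eq:mart} exceeds $n^{-1/4+\epsilon}$ with probability at most $C_\epsilon/n$. Since the Gaussian density is bounded, the remainder adds at most $C_\epsilon n^{-1/4+\epsilon}$ to the distance. Replacing $\sigma_n$ by $\sigma$ adds $Cn^{\gamma-1}$. Taking $p$ large completes the proof. \qed

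\section{Proof of Proposition~\ref{pr:est}}\label{app:est}
Write $\alpha=\alpha_n$, $v_k=e_{k-3L}$ and $\bar v=\av[v_k]$, so that $\vartheta_k=v_k-\bar v$. In the proofs of (i) and (ii) all indices exceed $n/4$, so all steps are $\asymp\alpha$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:freeze}
v_k=\Os(\sqrt\alpha),\qquad g_{k-j}=\varepsilon_{k-j}+A_{k-j}v_k+\Os(L\alpha),\quad 0\le j\le L .
\end{equation}
We also use $\alpha\delta_n\asymp\sqrt{\alpha/n}$, $\ \sqrt\alpha\lesssim\delta_n$ and $1/n\lesssim\alpha\delta_n$.

\emph{The design matrix.} Let $\av'$ be the average over $n/2-3L+1<k\le n-3L+1$. Divide \eqref{eq:rec} by $\alpha_k$, apply $\av'$ and sum by parts. This gives $\bar A\av'[\tilde e_{k-1}]=\Os(n^{-1/2})$, and hence $\bar v=\Os(n^{-1/2})$. With $E_k=\tilde e_k\tilde e_k^\top$ it follows that $B=\av'[E_{k-1}]+\Os(\alpha\delta_n)$. Squaring \eqref{eq:rec} gives
\[
\frac{E_k-E_{k-1}}{\alpha_k}=-\bar AE_{k-1}-E_{k-1}\bar A^\top-\xi_k\tilde e_{k-1}^\top-\tilde e_{k-1}\xi_k^\top+\alpha_kM_k^\varepsilon(M_k^\varepsilon)^\top+\Os(\alpha^{3/2}).
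\]
Apply $\av'$ again. The left side is $\Os(1/n)$ after summation by parts. The terms with $\xi_k$ are martingale averages of size $\Os(\sqrt{\alpha/n})$. By Burkholder's inequality and Lemma~\ref{lem:avg}(i) for $\Gamma$, the next term contributes $\av'[\alpha_k]\Sigma_\varepsilon+\Os(\alpha/\sqrt n)$. Therefore
\[
\bar AB+B\bar A^\top=\av'[\alpha_k]\,\Sigma_\varepsilon+\Os(\alpha\delta_n).
\]
Let $\Omega_n=\{\bar AB+B\bar A^\top\succeq c\alpha\mathrm I\}$ with $c$ small. By A\ref{a:noise} and Markov's inequality, $\PP(\Omega_n^c)\le C_p\delta_n^p$ for all $p$. If $Bw=\ell w$ with $\|w\|=1$, then $\ell\ge0$, and on $\Omega_n$ we have $c\alpha\le2\ell\,w^\top\bar Aw\le2K\ell$. So $\|B^{-1}\|\le C/\alpha$ on $\Omega_n$.

\emph{Proof of (i).} By \eqref{eq:freeze},
\[
(\hat A-\bar A)B=\av\bigl[(\varepsilon_k+\tilde A_kv_k)(v_k-\bar v)^\top\bigr]+\Os(L\alpha^{3/2}).
\]
By Lemma~\ref{lem:avg}(ii), the terms with $\tilde A_k$ are $\Os(\alpha\sqrt{L/n})$. By Lemma~\ref{lem:avg}(i), $\av[\varepsilon_k]\bar v^\top=\Os(1/n)$ and
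\[
\av[\varepsilon_kv_k^\top]=\av[\check\varepsilon_k(v_{k+1}-v_k)^\top]+\Os(\sqrt{\alpha/n}).
\]
The increment $v_{k+1}-v_k=\Os(\alpha)$ is $\mathcal F_{k-2L}$-measurable. So Lemma~\ref{lem:avg}(ii) bounds the last average by $\Os(\alpha\sqrt{L/n})$. Altogether $(\hat A-\bar A)B=\Os(\alpha\delta_n+L\alpha^{3/2})$, and multiplying by $B^{-1}$ gives the claim for $\hat A$.

In $\hat\Sigma$, replacing every $g$ by $\varepsilon$ costs $\Os(L\sqrt\alpha)$. The resulting summand is bounded by $CL$ and has stationary mean $\Sigma_\varepsilon+\mathcal O(1/n)$. By Lemma~\ref{lem:avg}(ii), its average deviates from this mean by $\Os(L\sqrt{L/n})$, which is smaller than the replacement cost.

\emph{Proof of (ii).} By \eqref{eq:freeze}, $\operatorname{tr}Y_k=U_k+U_k'v_k+\Os(L^2\alpha)$, where
\[
U_k=\sum_{j=1}^L\varepsilon_k^\top\varepsilon_{k-j},\qquad U_k'=\sum_{j=1}^L\bigl(\varepsilon_{k-j}^\top A_k+\varepsilon_k^\top A_{k-j}\bigr).
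\]
By reversibility, the two terms in $U_k'$ have the same stationary mean. By symmetry of $A(z)$, this mean is $\E_\pi[A_j\varepsilon_0]^\top$. Hence $\E_\pi U_k'=2\kappa^\top+\mathcal O(1/n)$. Subtracting the constant $\E_\pi U_k$ does not change the slope. Apply Lemma~\ref{lem:avg}(ii) to the centered $U_k$ and $U_k'$, both bounded by $CL$. We obtain
\[
\bigl(\operatorname{sl}(\operatorname{tr}Y)-2\kappa^\top\bigr)B=\Os\bigl(L^{3/2}\sqrt{\alpha/n}+L^2\alpha^{3/2}\bigr)=\Os(L^2\alpha\delta_n).
\]
Multiplying by $B^{-1}$ proves (ii).

\emph{Proof of (iii).} Let $\gamma=1/2$, so that $\sum_{k\le n}\alpha_k^2\asymp\log n$. Summing \eqref{eq:lsa} gives
\[
\bar A\sum_{k=1}^n\alpha_ke_{k-1}=e_0-e_n-\sum_{k=1}^n\alpha_k\varepsilon_k-\sum_{k=1}^n\alpha_k\tilde A_ke_{k-1}.
\]
The first sum on the right is $\Os(\sqrt{\log n})$ by Lemma~\ref{lem:avg}(i). The second is $-\kappa\sum_k\alpha_k^2+\Os(1)$ by Lemma~\ref{lem:bias} with $W_k=\alpha_k\mathrm I$. Finally, $(\bar\theta_n-\theta^\star)\sum_k\alpha_k=\Os(1)$ by Proposition~\ref{pr:gauss}. Dividing by $\sum_k\alpha_k^2$ gives $\tilde\Delta=\Delta+\Os((\log n)^{-1/2})$. \qed

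\end{document}
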